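# SIMULATING FINITE AUTOMATA WHEN THE WEIGHTS ARE CHOSEN BEFORE THE ACTIVATION FUNCTION

Claude

*Autonomous unpublished manuscript*

Siegelmann (1996) simulated every automaton with $s$ states and $m$ letters by $3sm$ neurons, using any activation function with distinct limits at $\pm\infty$. Her weights depend on the function. We ask when one set of weights serves a whole family of $[0,1]$-valued functions, and at what cost. All neurons share the unknown function, one letter is read per step, and the output is an affine function of the state that must be exact up to a factor of at least one.

For families that are locally equicontinuous or locally of uniformly bounded variation, all finite automata can be so simulated if and only if the closed convex hull of the family contains no constant. For the family of sigmoids whose two tails are separated by a gap $\gamma\le 1/2$, and a fixed alphabet of at least two letters, the optimal worst-case size is $\Theta(s/\gamma)$. For its monotone members it is $\Theta(s+s\log(1/\gamma)/\log s)$. For parity, the same dependence on $\gamma$ is necessary even if the output is only compared with a threshold.

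*Key words:* recurrent neural networks, finite automata, unknown activation function, lower bounds.

## 1. INTRODUCTION

A recurrent network of $N$ neurons has a state $x(t)\in\mathbb R^N$, receives an input vector $u(t)$, and evolves by

$$x(t+1)=\varrho\big(Ax(t)+Bu(t)+c\big). \tag{1}$$

The entries of $A,B,c$ are the weights, and the activation function $\varrho$ acts on each coordinate. Siegelmann (1996) showed that such networks simulate all finite automata under a single assumption:

$$\varrho \text{ has finite limits at } -\infty \text{ and } +\infty, \text{ and they differ.} \tag{$\star$}$$

She inferred that the type of neuron can be selected to suit the hardware.

### 1.1. The Order of the Choices

In that theorem the neuron is selected first. The weights are then found by locating a region where $\varrho$ is close to its limits and solving a linear system in the exact values of $\varrho$. A different neuron requires different weights.

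We reverse the order. The weights, the encoding of the states and the output map are fixed first. An adversary who sees them then picks $\varrho$ from a family $\mathcal F$.

Two families will be central. For $0<\gamma\le 1/2$, let $\mathcal S_\gamma$ consist of the functions $\varrho:\mathbb R\to[0,1]$ that satisfy $(\star)$ and

$$\varrho(x')-\varrho(x)\ge\gamma\qquad\text{whenever } x\le-1 \text{ and } x'\ge1. \tag{2}$$

Let $\mathcal M_\gamma$ consist of the nondecreasing members of $\mathcal S_\gamma$. For these, (2) says only that $\varrho(1)-\varrho(-1)\ge\gamma$. In both families the limits may be approached arbitrarily slowly, so no choice of weights is sure to saturate the neurons.

### 1.2. Families of Neurons and Finite Automata

We prove the following for the notion of simulation in Section 3, which requires real time and an affine output that is exact up to a factor of at least one.

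- Under a regularity assumption on $\mathcal F$, the order of the choices can be reversed exactly when no constant function is a pointwise limit of averages of members of $\mathcal F$ (Theorem 1). A family of nondecreasing $[0,1]$-valued functions qualifies exactly when it lies in some $\mathcal M_\gamma$ after the argument is rescaled.
- For $\mathcal S_\gamma$, the factor $3$ in the bound $3sm$ becomes $O(1/\gamma)$ (Theorem 2). For $\mathcal M_\gamma$ it becomes $O(1+\log(1/\gamma)/\log s)$ (Theorem 3). In particular, monotone neurons with a gap polynomially small in $s$ cost only a constant factor.
- For every fixed alphabet of at least two letters, both bounds are optimal in $s$ and $\gamma$ simultaneously, even with arbitrary real weights. The hard automaton is the counter modulo $s$ that displays its state.
- For parity, the dependence on $\gamma$ remains when the output is merely compared with a threshold. If different neurons may receive different members of $\mathcal M_{1/2}$, no size suffices (Theorem 4).

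As in Siegelmann's theorem, arithmetic is exact and the magnitude of the weights is not counted. We do not claim that the dependence on $m$ is optimal.

## 2. PREVIOUS WORK

The simulation of automata by threshold neurons goes back to McCulloch and Pitts (1943). Minsky (1967) used one neuron for each pair of a state and a letter. Siegelmann (1996) replaced each of these by three $\varrho$-neurons, and we keep the outline of her network. Alon *et al.* (1991), Indyk (1995), and Horne and Hush (1996) studied how many threshold neurons are needed. Their lower bounds count the networks that can be built from one known activation function.

The results closest to ours concern stable encodings. Omlin and Giles (1996) gave one for second-order sigmoid networks. Šíma (1997) replaced threshold units by analog units by scaling the weights and adjusting the biases. Carrasco *et al.* (2000) treated every positive, bounded, continuous, strictly increasing function, with weights computed from that function. Maass and Orponen (1998) showed that sufficiently small bounded noise can be tolerated.

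Because these constructions tolerate small errors, they give common weights, with approximate outputs, for functions that approach the same limits uniformly. They rely on keeping the neurons near known levels. Theorem 4 shows that, for networks (1), no adjustment of the weights alone extends them to $\mathcal M_\gamma$ with small $\gamma$: the number of neurons has to grow.

Our networks use cancellation between neurons with equal arguments, in the manner of finite differences. To share neurons among states in the monotone case, we borrow the codes with many disjoint recovery sets of Fazeli *et al.* (2015, Lemma 7). The lower bounds use standard facts on polyhedral cones and totally unimodular matrices (Schrijver 1986), and the fixed point theorem of Kakutani (1941).

## 3. SIMULATION

We use Siegelmann's notation $M=(S,U,Y,f,h)$ for a finite automaton with next-state map $f:S\times U\to S$ and output map $h:S\to Y$. It has $s\ge2$ states and $m$ input letters. Input and output letters are canonical basis vectors. The state reached from $q$ by a word $\omega$ is $f_*(q,\omega)$.

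Let $\mathcal F$ be a nonempty family of functions $\mathbb R\to[0,1]$. An **$\mathcal F$-simulation** of $M$ consists of weights $A,B,c$, an affine output map $y=Cx+d$, and maps $\mathrm{ENC}:S\to\mathbb R^N$ and $\mathrm{DEC}:\mathbb R^N\to S$, with the following property. For every $\varrho\in\mathcal F$, every state $q$ and every word $\omega$, the vector $x$ that (1) reaches from $\mathrm{ENC}[q]$ on $\omega$ satisfies

$$\mathrm{DEC}[x]=f_*(q,\omega),\qquad Cx+d=\theta\,h\big(f_*(q,\omega)\big)\quad\text{for some }\theta\ge1. \tag{3}$$

Thus the correct output line carries at least $1$, and the others carry exactly $0$. The output corresponds to the affine indicator variables in Siegelmann's proof, and the factor $\theta$ allows for our ignorance of $\varrho$. The *size* of the simulation is $N$.

The **counter** $M_s$ has states $\mathbb Z/s\mathbb Z$, two letters that we call $0$ and $1$, and maps $f(q,u)=q+u$ and $h(q)=e_q$. The automaton $M_2$ computes parity.

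We call $\mathcal F$ **tame** if, on each compact interval, it is equicontinuous or has uniformly bounded variation. Every family of nondecreasing functions into $[0,1]$ is tame. Logarithms are to base $2$.

## 4. MAIN RESULTS

The theorems rest on two lemmas, whose proofs are deferred to Section 5.

The first takes the place of exact interpolation. An **$s$-way switch** of size $n$ for $\mathcal F$ is an expression

$$G(a,u)=\sum_{j=1}^n w_j\,\varrho(\alpha_j\cdot a+\beta_ju),\qquad w_j,\alpha_j\in\mathbb R^s,\quad\beta_j\in\mathbb R,$$

together with a number $R\ge1$, such that for all $\varrho\in\mathcal F$, all $r$, and all $\theta\in[1,R]$,

$$G(\theta e_r,0)=0,\qquad G(\theta e_r,1)=\theta'e_r\quad\text{for some }\theta'\in[1,R]. \tag{4}$$

**Lemma 1.** Let $s\ge2$.

(i) If $\mathcal F$ is tame and its closed convex hull, in the topology of pointwise convergence, contains no constant function, then $\mathcal F$ has an $s$-way switch.

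(ii) $\mathcal S_\gamma$ has one with integer coefficients and size at most $6s/\gamma$.

(iii) $\mathcal M_\gamma$ has one with integer coefficients and size at most $12s\lceil 2\log(2/\gamma)/\log s\rceil$.

The second lemma supplies the adversary. Let $Z\subset\mathbb R$ be finite. Let $E$ be a finite set of pairs $(P,\beta)$, where $P$ is a linear *form* on $\mathbb R^Z$ and $\beta$ is a real *shift*. Write

$$\varrho[P,\beta]=\varrho\big(P(\varrho|_Z)+\beta\big).$$

The value of a neuron after two steps has this shape. We say that $\varrho$ is **additive on $E$** if there are real functions $\varphi,\psi$ with $\varrho[P,\beta]=\varphi(P)+\psi(\beta)$ for all $(P,\beta)\in E$.

**Lemma 2.** Let $T$ be the set of shifts occurring in $E$, let $k_\beta$ be the number of pairs with shift $\beta$, and put $\Delta=\prod_{\beta\in T}(2k_\beta)$.

(i) If $|T|<1/(2\gamma)$, some continuous $\varrho\in\mathcal S_\gamma$ is additive on $E$.

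(ii) If $2\gamma\Delta^2\le1$, some continuous $\varrho\in\mathcal M_\gamma$ is additive on $E$.

Enlarging $Z$ changes nothing, so we always assume that it contains $\pm1$ and all the shifts. Call $\tau\in\mathbb R^Z$ *generic* if the numbers $P(\tau)+\beta$, for $(P,\beta)\in E$ with $P\ne0$, are distinct and lie outside $Z$. The nongeneric vectors lie in finitely many hyperplanes.

To *complete* a finite table of values in $[0,1]$ means to add the value $0$ at a point to its left and $1$ at a point to its right, interpolate linearly, and extend by constants. The result is continuous and satisfies $(\star)$.

**Theorem 1.** For a nonempty tame family $\mathcal F$ of functions $\mathbb R\to[0,1]$, the following are equivalent:

(a) Every finite automaton has an $\mathcal F$-simulation.

(b) The parity automaton $M_2$ has an $\mathcal F$-simulation.

(c) The pointwise closed convex hull of $\mathcal F$ contains no constant function.

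If all members of $\mathcal F$ are nondecreasing, these conditions hold if and only if $\inf_{\varrho\in\mathcal F}\big(\varrho(a)-\varrho(-a)\big)>0$ for some $a>0$.

**Theorem 2.** Let $0<\gamma\le1/2$ and $s\ge2$. Every automaton with $s$ states and $m$ letters has an $\mathcal S_\gamma$-simulation with integer weights and size at most $6sm/\gamma$. Every $\mathcal S_\gamma$-simulation of $M_s$ has size at least $s/(2\gamma)$.

**Theorem 3.** Let $0<\gamma\le1/2$ and $s\ge2$. Every automaton with $s$ states and $m$ letters has an $\mathcal M_\gamma$-simulation with integer weights and size at most

$$12\,sm\left\lceil\frac{2\log(2/\gamma)}{\log s}\right\rceil .$$

Every $\mathcal M_\gamma$-simulation of $M_s$ has size at least

$$\max\left\{s,\ \frac{s\log(1/(2\gamma))}{2\log(2s)}\right\}.$$

*Proof of the Upper Bounds.* We turn a switch of size $n$ into a simulation of size $nm$. Take neurons $x_{vj}$, for $v=1,\dots,m$ and $j=1,\dots,n$, and put

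$$g(x)=\sum_{v,j}w_jx_{vj}\in\mathbb R^s.$$

Let $F_v$ be the matrix with $F_ve_q=e_{f(q,e_v)}$. The update rule is

$$x_{vj}^+=\varrho\big(\alpha_j\cdot F_v\,g(x)+\beta_ju_v\big),$$

which has the form (1). Suppose that $g(x)=\theta e_q$ with $\theta\in[1,R]$. By (4),

$$g(x^+)=\sum_vG\big(\theta e_{f(q,e_v)},u_v\big)=\theta'e_{f(q,u)},\qquad\theta'\in[1,R].$$

The $w_j$ span $\mathbb R^s$, again by (4), so we can choose $\mathrm{ENC}[q]$ with $g(\mathrm{ENC}[q])=e_q$. Let $\mathrm{DEC}[x]$ be an index of a largest coordinate of $g(x)$, and let $y=\sum_qg_q(x)h(q)$. Induction on the word gives (3). Parts (ii) and (iii) of Lemma 1 now give the upper bounds of Theorems 2 and 3. ■

The same induction works if $\varrho$ is replaced by another member of $\mathcal F$ at every step.

*Proof of Theorem 1.* The construction above and Lemma 1(i) show that (c) implies (a). Clearly (a) implies (b).

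Assume (b). Start from $\mathrm{ENC}[0]$, and let $\Lambda(\varrho)$ be the output $y_1$ after the letter $1$ minus the output $y_1$ after the letter $0$. The arguments of the neurons in the first step do not depend on $\varrho$. Hence $\Lambda(\varrho)=\sum_j\lambda_j\varrho(z_j)$ for fixed numbers $\lambda_j,z_j$ with $\sum_j\lambda_j=0$. By (3), $\Lambda\ge1$ on $\mathcal F$, and so on its closed convex hull. Since $\Lambda$ vanishes on constants, (c) follows.

If the members of $\mathcal F$ are nondecreasing and $a>\max_j|z_j|$, we also get

$$1\le\sum_j\lambda_j\big(\varrho(z_j)-\varrho(-a)\big)\le\big(\varrho(a)-\varrho(-a)\big)\sum_j|\lambda_j|.$$

Conversely, a positive lower bound on $\varrho(a)-\varrho(-a)$ passes to the closed convex hull and gives (c). ■

*Proof of the Lower Bounds.* Fix an $\mathcal F$-simulation of $M_s$, where $\mathcal F$ is $\mathcal S_\gamma$ or $\mathcal M_\gamma$. In both cases $\mathcal F\supseteq\mathcal M_\gamma$. For $u\in\{0,1\}$, let $b(u)$ be the vector that (1) adds to $Ax$ on the letter $u$.

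Start from $\mathrm{ENC}[q]$ and read the word $0u$. Let $Z$ contain all coordinates of the $s$ vectors $A\,\mathrm{ENC}[q]+b(0)$. After the first letter, each neuron holds a coordinate of $\varrho|_Z$. After the second, neuron $i$ holds $\varrho[P_{qi},b_i(u)]$, where the form $P_{qi}$ depends on neither $\varrho$ nor $u$. Let $E$ be the set of all these pairs, and let $C_i$ be the $i$th column of $C$. The output is

$$y=d+\sum_{(P,\beta)\in E}\nu_{q,u}(P,\beta)\,\varrho[P,\beta],\qquad \nu_{q,u}(P,\beta)=\sum_{i:\ P_{qi}=P,\ b_i(u)=\beta}C_i. \tag{5}$$

**1.** *We have $d=0$, and every $\nu_{q,u}(P,\beta)$ is a multiple of $e_{q+u}$.*

Fix a coordinate $l\ne q+u$. By (3), $y_l=0$ for all $\varrho\in\mathcal M_\gamma$. Let $\Omega$ be the nonempty open set of those $\tau\in(0,1)^Z$ that are strictly increasing on $Z$ and satisfy $\tau_1-\tau_{-1}>\gamma$.

Take a generic $\tau\in\Omega$. Extend it to a strictly increasing table with values in $(0,1)$ by assigning values at the points $P(\tau)+\beta$ with $P\ne0$. The completion lies in $\mathcal M_\gamma$. The new values can be varied independently in small intervals, so $\nu_{q,u}(P,\beta)_l=0$ whenever $P\ne0$.

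What remains is $d_l+\sum_\beta\nu_{q,u}(0,\beta)_l\,\tau_\beta=0$. This holds on a dense subset of $\Omega$, so all its coefficients vanish. Every $l$ differs from some $q+u$, and therefore $d=0$.

**2.** Let $\nu_q(P,\beta)$ be coordinate $q+1$ of $\nu_{q,1}(P,\beta)$, and let $E_q$ be the set of pairs where it is nonzero. *No member of $\mathcal F$ is additive on $E_q$.*

By (5), the sum $\sum_\beta\nu_{q,u}(P,\beta)$ does not depend on $u$. Taking $u=0$ shows that it is a multiple of $e_q$. Likewise, $\sum_P\nu_{q,1}(P,\beta)$ does not depend on $q$. Replacing $q$ by $q-1$ shows that it too is a multiple of $e_q$. Hence

$$\sum_\beta\nu_q(P,\beta)=0\ \text{ for every }P,\qquad\sum_P\nu_q(P,\beta)=0\ \text{ for every }\beta.$$

If $\varrho$ were additive on $E_q$, the word $01$ would give

$$y_{q+1}=\sum_{E_q}\nu_q(P,\beta)\big(\varphi(P)+\psi(\beta)\big)=0,$$

contrary to (3).

**3.** Let $T_q$ be the set of shifts in $E_q$. For each value $\beta$ taken by a coordinate of $b(1)$, let $n_\beta$ be the number of neurons with $b_i(1)=\beta$. Then $\sum_\beta n_\beta=N$, and $E_q$ has at most $n_\beta$ pairs with shift $\beta$. *Each $\beta$ lies in at most $\min(s,n_\beta)$ of the sets $T_q$.*

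For each $q$ with $\beta\in T_q$, choose $P$ with $(P,\beta)\in E_q$. Let $\chi_q\in\mathbb R^N$ be the indicator vector of $\{i:P_{qi}=P,\ b_i(1)=\beta\}$. By step 1, $C\chi_q$ is a nonzero multiple of $e_{q+1}$. These vectors $\chi_q$ are therefore linearly independent. They are all supported on the same $n_\beta$ coordinates, which proves the claim.

**4.** If $\mathcal F=\mathcal S_\gamma$, step 2 and Lemma 2(i) give $|T_q|\ge1/(2\gamma)$ for every $q$. By step 3,

$$N=\sum_\beta n_\beta\ge\sum_q|T_q|\ge\frac{s}{2\gamma}.$$

If $\mathcal F=\mathcal M_\gamma$, step 2 and Lemma 2(ii) give $\sum_{\beta\in T_q}\log(2n_\beta)\ge\frac12\log\frac1{2\gamma}$. Summing over $q$ and using step 3,

$$\frac s2\log\frac1{2\gamma}\le\sum_\beta\min(s,n_\beta)\log(2n_\beta)\le\sum_\beta n_\beta\log(2s)=N\log(2s).$$

For the terms with $n_\beta>s$ we used that $\log(2x)/x$ decreases on $[2,\infty)$. Finally, since $d=0$, the image of $C$ contains every $e_q$, and so $N\ge s$. ■

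The factor $s$ in these lower bounds uses the $s$ exact output lines. The dependence on $\gamma$ needs no exactness.

**Theorem 4.** Fix $0<\gamma\le1/2$, the weights of a network of $N$ neurons with letters $0,1$, and an initial vector. Let $x_\omega$ be the state after the word $\omega$. In each of the following cases the activation can be chosen so that

$$x_{00}+x_{11}=x_{01}+x_{10}. \tag{6}$$

(a) $N<1/(4\gamma)$, and the neurons share a member of $\mathcal S_\gamma$.

(b) $N\le\frac18\log\frac1{2\gamma}$, and the neurons share a member of $\mathcal M_\gamma$.

(c) $N$ is arbitrary, and each neuron may have its own member of $\mathcal M_{1/2}$.

No threshold on an affine function of the state then computes parity, even if that function is chosen after the activation.

*Proof.* As before, after the word $qu$ neuron $i$ holds $\varrho[P_{qi},b_i(u)]$ for suitable $Z$ and forms $P_{qi}$. This gives at most $4N$ pairs and at most $2N$ shifts. Since $2k\le2^k$ for positive integers $k$, we have $\Delta\le2^{4N}$. In cases (a) and (b), Lemma 2 provides an additive $\varrho$, and additivity implies (6).

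For (c), let $\sigma$ be $0$ to the left of $-1$, be $1$ to the right of $1$, and be linear in between. The function $\varrho_t(z)=\frac12\big(\sigma(z)+\sigma(z-t)\big)$ belongs to $\mathcal M_{1/2}$ and satisfies $\varrho_t(z)+\varrho_t(t-z)=1$.

Give neuron $i$ the function $\varrho_{t_i}$. Its four arguments in the second step satisfy $z_{00}+z_{11}=z_{01}+z_{10}$. Call this sum $t_i'$. The map $t\mapsto t'$ is continuous and bounded on $\mathbb R^N$, so it has a fixed point by Brouwer's theorem. At that point both sides of (6) equal $(1,\dots,1)$.

Finally, (6) says that the segment joining the two even states meets the segment joining the two odd states. No threshold on an affine function can separate them. ■

*Remark.* Tameness cannot be omitted from Theorem 1. Consider all continuous $\varrho:\mathbb R\to[0,1]$ with $(\star)$ and $\varrho(1)-\varrho(-1)\ge1/2$. This family satisfies condition (c) of that theorem. Given $E$, take a generic $\tau\in(0,1)^Z$ with $\tau_1-\tau_{-1}>1/2$, set $\varrho|_Z=\tau$ and $\varrho(P(\tau)+\beta)=\tau_\beta$, and complete the table. The result is in the family and is additive on $E$. So (6) can be forced in a network of any size.

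## 5. PROOFS OF THE TWO LEMMAS

### 5.1. Switches

Call a scalar expression $G(\theta,u)=\sum_jw_j\varrho(\alpha_j\theta+\beta_ju)$ a *gate* for $\mathcal F$ if, for some $R\ge1$ and all $\varrho\in\mathcal F$, it vanishes whenever $\theta=0$ or $u=0$, and $G(\cdot,1)$ maps $[1,R]$ into itself. A gate with $n$ terms yields the switch $\sum_re_rG(a_r,u)$, of size $sn$. Lemma 1 therefore follows from the next three propositions.

**Proposition 1.** A family as in Lemma 1(i) has a gate.

*Proof.* In the product topology on $\mathbb R^{\mathbb R}$, the closed convex hull of $\mathcal F$ is compact, and the constants form a closed line disjoint from it. By the Hahn–Banach theorem, a continuous linear functional strictly separates the two sets. It is bounded on one side along the line, so it vanishes there. Continuous functionals on this space are finite combinations of evaluations. After scaling, we obtain numbers $\lambda_j,\beta_j$ with

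$$\sum_j\lambda_j=0,\qquad\sum_j\lambda_j\varrho(\beta_j)\ge2\quad\text{for all }\varrho\in\mathcal F.$$

Put $R=1+\sum_j|\lambda_j|$ and $H=1+2\sum_j|\lambda_j\beta_j|$. For an integer $k$, let

$$G(\theta,u)=\sum_j\lambda_j\Big[\varrho(\beta_ju)-\frac1k\sum_{i=1}^k\varrho\Big(\beta_ju+\frac{iH\theta}k\Big)\Big].$$

If $\theta=0$, every bracket vanishes. If $u=0$, the brackets are all equal, so again $G=0$.

Let $u=1$ and $\theta\in[1,R]$. The inner average is a Riemann sum for $\bar\varrho(\beta_j)$, where

$$\bar\varrho(\beta)=\frac1{H\theta}\int_0^{H\theta}\varrho(\beta+z)\,dz.$$

All arguments lie in one compact interval. If the variations there are at most $V$, the error is at most $V/k$. If the family is equicontinuous there, the error is at most its common modulus of continuity at $HR/k$. We can thus fix $k$ so that the error is at most $1/(2R)$ for all $\varrho$, $\theta$ and $j$.

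Since $0\le\varrho\le1$, we also have $|\bar\varrho(\beta_j)-\bar\varrho(0)|\le|\beta_j|/H$. As $\sum_j\lambda_j\bar\varrho(0)=0$, the averages contribute at most $\frac12+\frac12$ to $G$ in absolute value. Hence $1\le G(\theta,1)\le R$. ■

**Proposition 2.** $\mathcal S_\gamma$ has a gate with integer coefficients and at most $6/\gamma$ terms.

*Proof.* Let $k=\lceil2/\gamma\rceil+1\le3/\gamma$ and $R=k$. For $0\le p<k$, put $\alpha_p=(k+2)^p$ and $\beta_p=(k+1)\alpha_p$. Set $\alpha_k=\alpha_0$, and define

$$G(\theta,u)=\sum_{p=0}^{k-1}\big[\varrho(\beta_pu-\alpha_p\theta)-\varrho(\beta_pu-\alpha_{p+1}\theta)\big].$$

If $\theta=0$, every bracket vanishes. If $u=0$, the sum telescopes to zero.

If $u=1$, $\theta\in[1,k]$ and $p\le k-2$, then

$$\beta_p-\alpha_p\theta\ge\alpha_p\ge1,\qquad\beta_p-\alpha_{p+1}\theta\le-\alpha_p\le-1.$$

By (2), each of these $k-1$ brackets is at least $\gamma$. All $k$ brackets lie in $[-1,1]$. Hence $1\le(k-1)\gamma-1\le G(\theta,1)\le k$. ■

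**Proposition 3.** Let $L=\lceil2\log(2/\gamma)/\log s\rceil$. Then $\mathcal M_\gamma$ has an $s$-way switch with integer coefficients and size at most $12sL$.

*Proof.* By Bertrand's postulate there is a prime $k$ with $\sqrt s\le k\le2\sqrt s$. Identify the $s$ indices $r$ with a set $S$ of distinct points in the plane $\mathbb F_k^2$. Let $J$ consist of these points, the $k^2$ nonvertical lines, and one further element $*$. Then $|J|\le5s+1\le6s$. For points $r$ and lines $\ell$, put

$$w_r=e_r,\qquad w_\ell=-\sum_{r\in\ell\cap S}e_r,$$

and choose $w_*$ so that $\sum_{j\in J}w_j=0$.

Fix $r$, and let $\ell_1,\dots,\ell_k$ be the nonvertical lines through it. For $1\le i\le k$, let the block $J_{r,i}$ consist of the line $\ell_i$ and the points of $S\setminus\{r\}$ on it. These blocks are disjoint, and the $w_j$ sum to $-e_r$ on each. Let $J_{r,0}$ be the rest of $J$, on which they must sum to $ke_r$. Define $\pi_j\in\mathbb Z^s$ by letting its $r$th coordinate be the $i$ with $j\in J_{r,i}$.

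Let $R=(k+1)^L$, so that $R\ge2/\gamma$, and let $\beta_p=(2kR+1)^p$. Define

$$G_p(a,u)=\sum_{j\in J}w_j\big[\varrho(2\beta_p\,\pi_j\cdot a+\beta_pu)-\varrho(2\beta_p\,\pi_j\cdot a-\beta_pu)\big],$$

$$G=\sum_{p=0}^{L-1}(k+1)^{L-1-p}\,G_p.$$

This has at most $12sL$ terms and vanishes when $u=0$.

Let $\theta\in[1,R]$, and write $\mu_p=\varrho(\beta_p)-\varrho(-\beta_p)$. Summing block by block gives $G_p(\theta e_r,1)=\delta_pe_r$, where

$$\delta_p=k\mu_p-\sum_{i=1}^k\big[\varrho\big((2i\theta+1)\beta_p\big)-\varrho\big((2i\theta-1)\beta_p\big)\big].$$

The intervals $[(2i\theta-1)\beta_p,(2i\theta+1)\beta_p]$, for $0\le i\le k$, have disjoint interiors and lie in $[-\beta_{p+1},\beta_{p+1}]$. By monotonicity, the subtracted sum lies between $0$ and $\mu_{p+1}-\mu_p$. Hence

$$(k+1)\mu_p-\mu_{p+1}\le\delta_p\le k.$$

The lower estimates telescope in $G$. We get $G(\theta e_r,1)=\theta'e_r$ with

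$$1\le R\gamma-1\le R\mu_0-\mu_L\le\theta'\le R-1.\qquad ■$$

### 5.2. Additive Activation Functions

Lemma 2 is trivial for empty $E$, so assume that $E$ is nonempty. The difficulty is that the points at which $\varrho$ must be additive depend on $\varrho$ itself.

*Proof of Lemma 2(i).* Let the shifts be $\beta_1<\dots<\beta_t$. Put $\delta=1/(2t)>\gamma$ and $\varepsilon=(\delta-\gamma)/2$. Call a value *admissible* at a point $z\ge0$ if it lies in $(\frac{1+\gamma}2,1)$, and at a point $z<0$ if it lies in $(0,\frac{1-\gamma}2)$.

For real $p$, let $\kappa(p)$ be the number of $j$ with $p+\beta_j<0$, and put

$$V(p,j)=\tfrac12+\delta\big(j-\kappa(p)-\tfrac12\big).$$

Then $V(p,j)>\frac12$ exactly when $p+\beta_j\ge0$. Moreover, $|V(p,j)-\frac12|$ lies between $\delta/2$ and $(1-\delta)/2$. So every number at distance less than $\varepsilon$ from $V(p,j)$ is admissible at $p+\beta_j$.

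Choose a generic $\tau$ such that $\tau_z$ is admissible at $z$ for all $z\in Z$, and $|\tau_{\beta_j}-V(0,j)|<\varepsilon$ for all $j$. This is possible because the conditions define a nonempty open set. Prescribe

$$\varrho|_Z=\tau,\qquad\varrho\big(P(\tau)+\beta_j\big)=\tau_{\beta_j}+\delta\big(\kappa(0)-\kappa(P(\tau))\big)\quad\text{for }(P,\beta_j)\in E.$$

For $P=0$ the two prescriptions agree. By genericity there are no other coincidences. The second value is within $\varepsilon$ of $V(P(\tau),j)$, so all prescribed values are admissible. Since $\pm1\in Z$, the completion of this table satisfies (2). The displayed formula shows that it is additive on $E$. ■

For monotone functions, the values on $Z$ constrain the values elsewhere. We therefore first hold the points fixed, and then use a fixed point theorem.

**Proposition 4.** Suppose that $2\gamma\Delta^2\le1$. For every $\tau\in\mathbb R^Z$ there is a nondecreasing $1$-Lipschitz function $\varrho:\mathbb R\to[0,1]$ such that $\varrho(1)-\varrho(-1)=\gamma$ and $\varrho(P(\tau)+\beta)$ has the form $\varphi(P)+\psi(\beta)$ on $E$.

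*Proof.* List the numbers $P(\tau)+\beta$, together with two marked entries $-1$ and $1$, as $z_1\le\dots\le z_n$, keeping repetitions. Here $n=|E|+2\le2\Delta$.

Introduce an unknown $\varphi(P)$ for each form, an unknown $\psi(\beta)$ for each shift, and two further unknowns $\varphi_-,\varphi_+$. Let $\xi_i$ be $\varphi(P)+\psi(\beta)$, $\varphi_-$ or $\varphi_+$, according to the origin of the $i$th entry. Let $D$ be the integer matrix that sends the unknowns to the increments $(\xi_{i+1}-\xi_i)_{i<n}$.

Restricted to the columns of the $\varphi$'s, each row of $D$ is either zero or has exactly one $1$ and one $-1$. This submatrix is therefore totally unimodular: all its minors are $0$ or $\pm1$. The absolute values in the column of $\psi(\beta)$ sum to at most $2k_\beta$. Expanding along these columns shows that every minor of $D$ has absolute value at most $\Delta$.

Let $\mathcal K$ be the cone of nonnegative vectors in the image of $D$. If $D$ has rank $r$, the line spanned by an extreme ray of $\mathcal K$ is cut out of the image by the vanishing of $r-1$ independent coordinates. Apply Cramer's rule to $r$ independent columns of $D$. It shows that this line is spanned by a vector whose entries are, up to sign, minors of $D$. Consequently, any two nonzero entries of a vector on an extreme ray are within a factor $\Delta$ of each other.

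For $\zeta\in\mathcal K$, let $\operatorname{rise}(\zeta)$ be the sum of its coordinates between the two marked entries. The choice $\varphi(P)=P(\tau)$, $\psi(\beta)=\beta$, $\varphi_\pm=\pm1$ shows that $\eta=(z_{i+1}-z_i)_{i<n}$ lies in $\mathcal K$, with $\operatorname{rise}(\eta)=2$. By Carathéodory's theorem, $\eta$ is a sum of fewer than $n$ vectors on extreme rays. One of them, $\zeta$, therefore satisfies

$$0\le\zeta\le\eta,\qquad\operatorname{rise}(\zeta)\ge2/n,\qquad\sum_i\zeta_i\le n\Delta\operatorname{rise}(\zeta).$$

Put $\zeta'=\gamma\zeta/\operatorname{rise}(\zeta)$. Since $\gamma n\Delta\le2\gamma\Delta^2\le1$, we have $\zeta'\le\eta$ and $\sum_i\zeta_i'\le1$. Also $\operatorname{rise}(\zeta')=\gamma$.

Set $\varrho(z_i)=\zeta_1'+\dots+\zeta_{i-1}'$, interpolate linearly, and extend by constants. The inequality $\zeta'\le\eta$ makes $\varrho$ well defined at repeated points and $1$-Lipschitz. Because $\zeta'$ lies in the image of $D$, we have $\varrho(z_i)=\xi_i-\xi_1$ for suitable values of the unknowns. This is the required form. ■

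*Proof of Lemma 2(ii).* Choose a compact interval $I$ that contains $Z$ and all the points $P(\tau)+\beta$ with $\tau\in[0,1]^Z$ and $(P,\beta)\in E$. For such $\tau$, let $\mathcal L(\tau)$ be the set of functions $I\to[0,1]$ with the properties in Proposition 4. It is nonempty. It is also convex, because the arrays $\varphi(P)+\psi(\beta)$ form a fixed linear subspace of $\mathbb R^E$. Put

$$\Gamma(\tau)=\{\varrho|_Z:\varrho\in\mathcal L(\tau)\}\subseteq[0,1]^Z.$$

Suppose that $\tau^{(i)}\to\tau$ and $\varrho_i\in\mathcal L(\tau^{(i)})$. By the Arzelà–Ascoli theorem, a subsequence of the $\varrho_i$ converges uniformly to some $\varrho$. Along it, $\varrho_i(P(\tau^{(i)})+\beta)\to\varrho(P(\tau)+\beta)$, so $\varrho\in\mathcal L(\tau)$. Thus $\Gamma$ has a closed graph.

Kakutani's theorem states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with a closed graph and nonempty convex values, has a fixed point. So there are $\tau$ and $\varrho\in\mathcal L(\tau)$ with $\varrho|_Z=\tau$. Extend $\varrho$ beyond $I$ to a continuous nondecreasing function with limits $0$ and $1$. It belongs to $\mathcal M_\gamma$ and is additive on $E$. ■

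## REFERENCES

ALON, N., DEWDNEY, A. K., and OTT, T. J. 1991. Efficient simulation of finite automata by neural nets. J. ACM **38**(2):495–514.

CARRASCO, R. C., FORCADA, M. L., VALDÉS-MUÑOZ, M. Á., and ÑECO, R. P. 2000. Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. Neural Computation **12**(9):2129–2174.

FAZELI, A., VARDY, A., and YAAKOBI, E. 2015. PIR with low storage overhead: coding instead of replication. arXiv:1505.06241.

HORNE, B. G., and HUSH, D. R. 1996. Bounds on the complexity of recurrent neural network implementations of finite state machines. Neural Networks **9**(2):243–252.

INDYK, P. 1995. Optimal simulation of automata by neural nets. *In* Proceedings, 12th Symposium on Theoretical Aspects of Computer Science, pp. 337–348.

KAKUTANI, S. 1941. A generalization of Brouwer's fixed point theorem. Duke Math. J. **8**(3):457–459.

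MAASS, W., and ORPONEN, P. 1998. On the effect of analog noise in discrete-time analog computations. Neural Computation **10**(5):1071–1095.

MCCULLOCH, W. S., and PITTS, W. 1943. A logical calculus of the ideas immanent in nervous activity. Bull. Math. Biophys. **5**:115–133.

MINSKY, M. L. 1967. Computation: finite and infinite machines. Prentice-Hall, Englewood Cliffs, NJ.

OMLIN, C. W., and GILES, C. L. 1996. Constructing deterministic finite-state automata in recurrent neural networks. J. ACM **43**(6):937–972.

SCHRIJVER, A. 1986. Theory of linear and integer programming. Wiley, Chichester.

SIEGELMANN, H. T. 1996. Recurrent neural networks and finite automata. Computational Intelligence **12**(4):567–574.

ŠÍMA, J. 1997. Analog stable simulation of discrete neural networks. Neural Network World **7**:679–686.
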